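# Frozen steepest descent beyond range invariance and the tangential cone condition, with a sharp threshold for backward semilinear parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frozen steepest descent method of George and Sabari for a nonlinear ill-posed equation $F(x)=y$. The Taylor remainder is only required to be the sum of a range invariant term and a term obeying a cone condition. If the constant in this condition is below an absolute bound, the method converges on a ball that does not shrink with the regularization parameter. Its unpenalized form, stopped by the discrepancy principle, attains the rates of the linear theory for source conditions of order $\nu<1/2$, with an admissible constant proportional to $1-2\nu$.

We verify the condition, locally and for every final time, for initial state recovery in reaction–diffusion systems whose reaction term has a bounded, uniformly continuous derivative. For this problem, range invariance and the tangential cone condition can both fail in every ball around the initial guess. For $u'+Lu=f(u)$, with $L\ge0$ self-adjoint and diagonalizable and $f$ merely $\ell$-Lipschitz, the penalized method with frozen operator $e^{-TL}$ and an explicit step size converges from every initial guess if $\ell T<\pi/2$. The constant $\pi/2$ is sharp in this class.

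*MSC:* 47A52, 65J15, 35R30

*Keywords:* Nonlinear ill-posed problem; Frozen steepest descent; Discrepancy principle; Backward parabolic equation

## 1. Introduction

Recovering the past state of a diffusion process from a final observation is a typical nonlinear inverse problem. Such problems take the form
$$F(x)=y,\tag{1.1}$$
where $F:D\subseteq X\to Y$ acts between real Hilbert spaces. We suppose that (1.1) has a solution $\hat x$ and that the available data satisfy $\|y-y^\delta\|\le\delta$.

Following Argyros, George and Jidesh [1], George and Sabari [2] studied the iteration
$$x_{k+1}=x_k-\beta\,[A^*(F(x_k)-y^\delta)+\alpha(x_k-x_0)]\tag{1.2}$$
with $A=F'(x_0)$. A step requires neither a new derivative nor the solution of a linear system. For $\alpha>0$ the intended limit is the Tikhonov type regularizer $x_\alpha^\delta$, defined by
$$A^*(F(x)-y^\delta)+\alpha(x-x_0)=0.\tag{1.3}$$
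For $\alpha=0$, (1.2) is the frozen Landweber iteration. We allow $A$ to be any bounded linear operator, and $F$ need not be differentiable.

The structural conditions used to analyse such methods fall into two families (see [3,4]). Write $a=x-z$ and $b=F(x)-F(z)$. The first family is built on the tangential cone condition of Hanke, Neubauer and Scherzer [5], whose frozen form is
$$\|b-Aa\|\le\eta\|b\|.\tag{1.4}$$
Kügler [6] developed a derivative-free variant, and Kindermann [7] gave a common generalization of cone conditions and convexity. The second family is range invariance,
$$b-Aa=Ap,\qquad\|p\|\le\eta\|a\|.\tag{1.5}$$
It has mostly been used for Newton type methods [4,8]. Deuflhard, Engl and Scherzer [9] treated the Landweber iteration under affinely invariant conditions together with source conditions. The analysis in [2] belongs to the second family and needs $\|x_0-\hat x\|=O(\alpha)$, so it does not cover $\alpha\to0$ with a fixed initial guess.

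Neither family covers the backward semilinear heat equation (Proposition 5.5), although Landweber type methods are used for it in practice, for instance to locate the source of a tumour [10]. Other approaches to nonlinear backward and Cauchy problems include regularized fixed point iterations [11], spectral truncation [12] and Carleman weighted functionals [13].

In this paper we analyse (1.2) under the two-sided condition
$$b-Aa=Ap+q,\qquad\|p\|\le\eta\|a\|,\quad\|q\|\le\eta\|b\|,\tag{1.6}$$
which contains both (1.4) and (1.5). There are three main results.

1. Suppose that $\eta$ is below an absolute constant and that $\|x_0-\hat x\|$ is at most a fixed fraction of the radius on which (1.6) holds. Then the frozen Landweber iteration with the discrepancy principle satisfies an oracle inequality. If $x_0-\hat x\perp N(A)$, it converges as $\delta\to0$ without any source condition (Theorem 4.3).
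2. For reaction–diffusion systems with bounded, uniformly continuous $f'$, condition (1.6) holds with arbitrarily small $\eta$ on small balls, for every final time (Theorem 5.4).
3. For $u'+Lu=f(u)$ with $L\ge0$ self-adjoint and diagonalizable and $f$ $\ell$-Lipschitz, method (1.2) with $A=e^{-TL}$ converges globally for all $\alpha\in(0,1]$, provided $\ell T<\pi/2$ and $\beta<e^{-\pi}\cos(\ell T)$. For $\ell T=\pi/2$ there is an example in which no step size has this property (Theorem 5.2).

Several tools are classical. Theorem 2.6 adapts the Hölder maximal regularity estimates for analytic semigroups [14], and Lemma 2.4 is a continuation argument in the manner of Minty [15]. Section 5 uses logarithmic convexity [16], frequency domain multipliers in the spirit of Zames and Falb [17], nonlinear interpolation [18] and Datko's argument [19].

Section 2 contains the convergence analysis, Section 3 the finite dimensional realization, Section 4 the error bounds and Section 5 the applications.

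## 2. Convergence analysis of method (1.2)

We assume that $D$ contains the closed ball $\overline B_r(x_0)$ and that $r_0:=\|x_0-\hat x\|<r$.

**Assumption 2.1.** There is $\eta\in[0,1)$ such that, for all $x,z\in D$, the increments $a=x-z$ and $b=F(x)-F(z)$ satisfy (1.6) for some $p\in X$ and $q\in Y$.

In particular $F$ is Lipschitz, since $(1-\eta)\|b\|\le(1+\eta)\|A\|\|a\|$.

For $\alpha>0$, equip $X\times Y$ with the norm $\|(a,b)\|_\alpha^2=\|a\|^2+\|b\|^2/\alpha$. Let $\Pi_\alpha$ be the orthogonal projection onto the graph of $A$, and let $d_\alpha$ be the distance to this graph. Then
$$\Pi_\alpha(a,b)=(h,Ah),\qquad h=(A^*A+\alpha I)^{-1}(A^*b+\alpha a).\tag{2.1}$$

**Lemma 2.2.** *For $(a,b)\in X\times Y$ the following are equivalent.*

(i) *Condition (1.6) holds for some $p,q$.*

(ii) *$d_\alpha(a,b)\le\eta\|(a,b)\|_\alpha$ for all $\alpha>0$.*

(iii) *$|\langle b-Aa,\psi\rangle|\le\eta\,(\|a\|\|A^*\psi\|+\|b\|\|\psi\|)$ for all $\psi\in Y$.*

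**Proof.** The identity $b-Aa=Ap+q$ says that $(a,b)-(-p,q)$ lies on the graph of $A$. Hence (i) implies (ii). If (ii) holds, take $(-p,q)=(I-\Pi_\alpha)(a,b)$ to get
$$|\langle b-Aa,\psi\rangle|\le\eta\,(\|a\|^2+\|b\|^2/\alpha)^{1/2}(\|A^*\psi\|^2+\alpha\|\psi\|^2)^{1/2}.$$
The infimum over $\alpha$ gives (iii). Finally, the set of all $Ap+q$ with $\|p\|\le\eta\|a\|$ and $\|q\|\le\eta\|b\|$ is convex and weakly compact. Its support function is the right side of (iii), so (iii) implies (i). □

By (ii), (2.1) and Pythagoras' theorem, all increments of $F$ satisfy
$$\sqrt{1-\eta^2}\,\|(a,b)\|_\alpha\le\frac{\|(A^*A+\alpha I)^{-1/2}(A^*b+\alpha a)\|}{\sqrt\alpha}\le\frac{\|A^*b+\alpha a\|}{\alpha}.\tag{2.2}$$

**Remark 2.3.** By (iii) and the mean value theorem, Assumption 2.1(a) of [2] implies our assumption on $\overline B_r(x_0)$ with $\eta=k_0r$, if $k_0r<1$. The condition $F'(x)=R_xF'(x_0)$ with $\|R_x-I\|\le c<1/2$ implies it with $\eta=c/(1-c)$. We do not claim that the unfrozen tangential cone condition alone implies it.

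**Lemma 2.4.** *Let $K$ be a closed ball with centre $x_0$ in a Hilbert space $H$. Let $G:K\to H$ be Lipschitz, $\alpha>0$ and $\kappa\ge1$. Suppose that for every $s\ge\alpha$ the map $G_s(x)=G(x)+s(x-x_0)$ has no zero on $\partial K$ and satisfies $\|G_s(x)-G_s(z)\|\ge(s/\kappa)\|x-z\|$. Then $G_\alpha$ has exactly one zero.*

**Proof.** The identity plus a strict contraction maps open sets to open sets. Hence $G_s(\operatorname{int}K)$ is open for large $s$. The formula
$$G_{s'}=[I+(s'-s)(G_s^{-1}-x_0)]\circ G_s$$
transfers this property from $s$ to $s'$ whenever $|s'-s|<s/\kappa$. It therefore holds for all $s\ge\alpha$.

The sets $G_s(K)$ and $G_s(\partial K)$ are closed. Their distances $\chi(s)$ and $\phi(s)$ from $0$ are continuous in $s$, with $\chi\le\phi$ and $\phi>0$. If $\chi(s)<\phi(s)$, then $G_s(K)$ meets the open ball $B_{\phi(s)}(0)$ in a nonempty, relatively open and closed set, so $\chi(s)=0$. Thus $\chi/\phi$ takes only the values $0$ and $1$, and is constant. Since $\chi(s)\le\|G(x_0)\|$ and $\phi(s)\to\infty$, we get $\chi\equiv0$. Uniqueness follows from injectivity. □

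Put
$$\Theta(\alpha):=\|\alpha^{1/2}(A^*A+\alpha I)^{-1/2}(x_0-\hat x)\|\le r_0.$$

**Theorem 2.5.** *Let Assumption 2.1 hold, let $\kappa=(1-\eta^2)^{-1/2}$, and suppose that $r_0+\kappa(r_0+\delta/\sqrt\alpha)<r$. Then (1.3) has exactly one solution in $D$, and*
$$\|x_\alpha^\delta-\hat x\|\le\kappa\,\big(\delta/\sqrt\alpha+\Theta(\alpha)\big).\tag{2.3}$$

**Proof.** Let $G(x)=A^*(F(x)-y^\delta)$. The lower bound required in Lemma 2.4 holds on all of $D$ by (2.2). If $G_s(x)=0$, the increments between $x$ and $\hat x$ satisfy
$$A^*b+sa=A^*(y^\delta-y)+s(x_0-\hat x).$$
Now (2.2) gives (2.3) with $s$ in place of $\alpha$. For $s\ge\alpha$ this excludes zeros on the boundary of $\overline B_r(x_0)$, and Lemma 2.4 applies. □

We now turn to the iteration. The usual proof that the error decreases does not work under (1.6), because $Ap$ may be much larger than the residual. Instead we apply (1.6) to every pair of iterates. This controls Hölder differences in the iteration index, of order $3/4$ for the iterates and $1/4$ for the residuals.

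**Theorem 2.6.** *There are absolute constants $\eta_0\in(0,\frac12]$ and $C_1\ge1$ with the following property. Let $0\le\nu<\frac12$, and let Assumption 2.1 hold on an arbitrary set $D$ with $\eta\le(1-2\nu)\eta_0$. Consider (1.2) with $\alpha=0$ and $\beta\|A\|^2\le1$. Let $z\in D$ satisfy $\|F(z)-y^\delta\|\le\varepsilon$, and put*
$$S=I-\beta A^*A,\qquad\theta_k=\max_{0\le j\le k}\Big(\frac{j+1}{k+1}\Big)^{\nu}\|S^j(x_0-z)\|,\qquad\omega_k=\theta_k+\sqrt{\beta(k+1)}\,\varepsilon .$$
*If $x_0,\dots,x_n\in D$, then*
$$\|x_n-z\|+\|x_{n+1}-z\|+\sqrt{\beta(n+1)}\,\|F(x_n)-F(z)\|\le C_1\omega_n,\tag{2.4}$$
$$\|F(x_n)-y^\delta\|\le\frac32\varepsilon+\frac{C_1\theta_n}{\sqrt{\beta(n+1)}}.\tag{2.5}$$

**Proof.** Multiplying $F,A,y^\delta,\varepsilon$ by $\sqrt\beta$, we may assume that $\beta=1$. The case $\omega_0=0$ is trivial. Otherwise $(k+1)^\nu\omega_k$ is positive and nondecreasing. Below, $C$ denotes absolute constants. Put
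$$e_k=x_k-z,\qquad\rho_k=F(x_k)-F(z),\qquad g_k=\rho_k-Ae_k,$$
and $d=y^\delta-F(z)$, $B=AA^*$, $U=I-B$. Then $e_{k+1}=Se_k+A^*(d-g_k)$. Hence $e_k=e_k^0+w_k$ and $\rho_k=Ae_k^0+v_k$, where
$$e_k^0=S^ke_0+A^*\sum_{i<k}U^id,\qquad w_k=-A^*\sum_{j<k}U^{k-1-j}g_j,\qquad v_k=g_k+Aw_k.$$

Let $W_k=\omega_k(k+1)^{-3/4}$. For a pair of sequences, let $N(e,\rho)$ be the least $M$ such that, for $0\le k\le n$ and $k/2\le m<k$,
$$\begin{aligned}\|e_k\|&\le MW_k(k+1)^{3/4},&\|\rho_k\|&\le MW_k(k+1)^{1/4},\\ \|e_k-e_m\|&\le MW_k(k-m)^{3/4},&\|\rho_k-\rho_m\|&\le MW_k(k-m)^{1/4}.\end{aligned}\tag{2.6}$$
This is a norm, and it is finite because there are only finitely many conditions.

*Step 1: spectral bounds.* For $g\in Y$ and an integer $l\ge1$ put
$$|g|_l=\inf\{l^{-1/2}\|p\|+\|q\|:\ g=Ap+q\}.$$
On $[0,1]$ we have $\lambda^\gamma(1-\lambda)^{l-1}\le Cl^{-\gamma}$ for $0\le\gamma\le\frac52$, and $1-(1-\lambda)^h\le\min\{1,h\lambda\}$. Therefore, for $\gamma\in\{0,\frac12,1\}$,
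$$\begin{gathered}\|B^\gamma U^{l-1}g\|\le Cl^{-\gamma}|g|_l,\qquad\|(I-U^h)B^\gamma U^{l-1}g\|\le Cl^{-\gamma}\min\{1,h/l\}\,|g|_l,\\ \Big\|A^*\sum_{i<h}U^ig\Big\|\le l^{1/2}|g|_l\quad(h\le l).\end{gathered}\tag{2.7}$$
Recall also that $\|A^*g\|=\|B^{1/2}g\|$.

*Step 2: the linear part.* Let $k/2\le m\le k$, $h=k-m$ and $j=\lfloor m/2\rfloor$. Both $j+1$ and $m-j+1$ are at least $(k+1)/4$, and so $\|S^je_0\|\le2\theta_k$. Writing $S^me_0=S^{m-j}S^je_0$ and using the scalar bounds of Step 1, we get
$$\|AS^ke_0\|\le\frac{C\theta_k}{\sqrt{k+1}},\qquad\|e_k^0-e_m^0\|+\sqrt{k+1}\,\|A(e_k^0-e_m^0)\|\le\frac{Ch\,\omega_k}{k+1}.\tag{2.8}$$
Moreover $\|e_k^0\|\le\omega_k$ and $Ae_k^0=AS^ke_0+(I-U^k)d$. Hence $N(e^0,Ae^0)\le C'$ for an absolute constant $C'$.

*Step 3: the remainders.* Let $M=N(e,\rho)$ and fix $k\le n$. Put
$$E=\eta MW_k,\qquad\lambda_j=\Big(\frac{k+1}{j+1}\Big)^{\nu+1/2}.$$
We claim that for $k/2\le i\le k$ and $0\le j<i$,
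$$|g_i|_{i+1}\le CE(i+1)^{1/4},\qquad|g_i-g_j|_{i-j}\le CE\lambda_j(i-j)^{1/4}.\tag{2.9}$$
The first bound follows from (1.6) for the pair $x_i,z$, because $W_i\le CW_k$. For the pair $x_i,x_j$, (1.6) gives
$$|g_i-g_j|_{i-j}\le\eta\,\big((i-j)^{-1/2}\|e_i-e_j\|+\|\rho_i-\rho_j\|\big).$$
If $j\ge i/2$, use the second line of (2.6). If $j<i/2$, then $i-j\ge(k+1)/8$. In that case use the first line of (2.6) at $i$ and at $j$, together with the monotonicity of $(k+1)^\nu\omega_k$. This proves (2.9).

Next, for $k/2\le m\le k$, $1\le h\le k+1$ and $\gamma\in\{\frac12,1\}$,
$$\sum_{j<m}\lambda_j(m-j)^{1/4-\gamma}\min\Big\{1,\frac h{m-j}\Big\}\le\frac{C\,h^{5/4-\gamma}}{1-2\nu}.\tag{2.10}$$
Indeed, the terms with $j\ge m/2$ have $\lambda_j\le4$. They contribute at most
$$4\sum_{l\le h}l^{1/4-\gamma}+4h\sum_{l>h}l^{-3/4-\gamma}\le Ch^{5/4-\gamma}.$$
Each remaining term is at most $C\lambda_jh(k+1)^{-3/4-\gamma}$, and $\sum_{j\le k}\lambda_j\le2(k+1)/(1-2\nu)$. Since $(k+1)^{1/4-\gamma}\le h^{1/4-\gamma}$, (2.10) follows.

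*Step 4: the nonlinear part.* Adding and subtracting $g_k$ gives
$$w_k=A^*\sum_{j<k}U^{k-1-j}(g_k-g_j)-A^*\sum_{i<k}U^ig_k,\qquad v_k=B\sum_{j<k}U^{k-1-j}(g_k-g_j)+U^kg_k.$$
By (2.7), (2.9) and (2.10) with $m=k$ and $h=k+1$,
$$\|w_k\|\le\frac{CE(k+1)^{3/4}}{1-2\nu},\qquad\|v_k\|\le\frac{CE(k+1)^{1/4}}{1-2\nu}.$$

For $k/2\le m<k$ and $h=k-m$, put
$$Z=\sum_{j=m}^{k-1}U^{k-1-j}(g_k-g_j)-(I-U^h)\sum_{j<m}U^{m-1-j}(g_m-g_j).$$
Expanding the sums shows that
$$\begin{aligned}w_k-w_m&=A^*Z-A^*\sum_{i<h}U^i(g_k-g_m)-A^*\sum_{i=m}^{k-1}U^ig_m,\\ v_k-v_m&=BZ+U^h(g_k-g_m)-(I-U^h)U^mg_m.\end{aligned}$$
By (2.7), (2.9) and (2.10), $\|B^\gamma Z\|\le CEh^{5/4-\gamma}/(1-2\nu)$ for $\gamma\in\{\frac12,1\}$. The two middle terms are bounded by $CEh^{3/4}$ and $CEh^{1/4}$ respectively. The two last terms are bounded by $CEh(m+1)^{-1/4}$ and $CEh(m+1)^{-3/4}$, and $h\le m$. Altogether
$$N(w,v)\le\frac{C''\eta M}{1-2\nu}\le C''\eta_0M$$
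for an absolute constant $C''$.

*Step 5: absorption.* Choose $\eta_0\le\frac12$ with $C''\eta_0\le\frac12$ and $2C'C''\eta_0\le\frac12$. Then $M\le C'+M/2$. Hence $M\le2C'$ and $N(w,v)\le\frac12$. Since $\|e_{n+1}\|\le\|e_n\|+\|\rho_n\|+\varepsilon$, we obtain (2.4). Finally,
$$F(x_n)-y^\delta=AS^ne_0-U^nd+v_n,\qquad\|v_n\|\le\tfrac12\big(\theta_n/\sqrt{n+1}+\varepsilon\big).$$
Together with (2.8), this gives (2.5). □

From now on, $c_1:=1/(12C_1^2)$.

## 3. Finite dimensional realization of method (1.2)

Let $P$ be an orthogonal projection on $X$ with $Px_0=x_0$. In computations $P$ has finite rank, but $P=I$ is allowed. The discretized method is
$$x_{k+1}=x_k-\beta P[A^*(F(x_k)-y^\delta)+\alpha(x_k-x_0)].\tag{3.1}$$

**Theorem 3.1.** *Let Assumption 2.1 hold with $\eta\le\eta_0/2$. Let $\alpha>0$ and suppose that*
$$\|A(I-P)\|\le\tfrac12\sqrt\alpha,\qquad\beta(\|A\|^2+\alpha)\le1,\qquad r_0+\delta/\sqrt\alpha\le c_1r.$$
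*Then (3.1) has exactly one fixed point $x_*$ in $\overline B_r(x_0)\cap R(P)$. The iterates stay in this set, and*
$$\|x_*-\hat x\|\le5\big(\delta/\sqrt\alpha+\Theta(\alpha)\big),\qquad\|x_k-x_*\|\le2C_1\,2^{-\alpha\beta k/(5C_1^2)}\|x_0-x_*\|.$$

**Proof.** Let $G(x)=PA^*(F(x)-y^\delta)$ on $K=\overline B_r(x_0)\cap R(P)$, and let $s\ge\alpha$. For $x,z\in K$,
$$A^*b+sa=G_s(x)-G_s(z)+(I-P)A^*b,\qquad\|(I-P)A^*b\|\le\tfrac s2\|(a,b)\|_s.$$
Since $\sqrt{1-\eta^2}\ge5/6$, (2.2) gives $\|G_s(x)-G_s(z)\|\ge(s/3)\|a\|$.

If $G_s(x)=0$, the increments between $x$ and $\hat x$ satisfy
$$A^*b+sa=A^*(y^\delta-y)+s(x_0-\hat x)+(I-P)A^*(b+y-y^\delta).$$
By (2.2),
$$\tfrac56\|(a,b)\|_s\le\tfrac32\,\delta/\sqrt s+\Theta(s)+\tfrac12\|(a,b)\|_s.$$
Thus $\|x-\hat x\|\le5(\delta/\sqrt s+\Theta(s))$ and $\|x-x_0\|\le6c_1r<r$. Lemma 2.4 now yields $x_*$, and the first estimate holds.

Define $\tilde F(x)=(F(x),\sqrt\alpha\,x)$ on $K$ and $\tilde Aa=(Aa,\sqrt\alpha\,a)$ on $R(P)$, with values in $Y\times R(P)$. Then (3.1) reads
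$$x_{k+1}=x_k-\beta\tilde A^*(\tilde F(x_k)-\tilde F(x_*)).$$
The remainder of $\tilde F$ is
$$(Ap+q,\,0)=\tilde APp+\big(q+A(I-P)p,\,-\sqrt\alpha\,Pp\big).$$
The last vector has norm at most $\|q\|+\sqrt\alpha\|p\|\le\sqrt2\,\eta\|\tilde F(x)-\tilde F(z)\|$. So Theorem 2.6 applies to $\tilde F$ with $\nu=0$, $z=x_*$ and $\varepsilon=0$. In this case $\omega_k=\|x_0-x_*\|$.

Since $6(C_1+1)c_1\le1$, induction with (2.4) keeps all iterates in $K$. Applying (2.4) with $x_j$ as starting point, we obtain
$$\|x_{j+k}-x_*\|\le C_1\min\{1,(\alpha\beta(k+1))^{-1/2}\}\,\|x_j-x_*\|.$$
The error is therefore halved after every $\lceil4C_1^2/(\alpha\beta)\rceil\le5C_1^2/(\alpha\beta)$ steps. This proves the second estimate. □

## 4. Error bounds under source conditions

**Assumption 4.1.** We have $x_0-\hat x=\varphi(A^*A)v$ with $\|v\|\le1$. The function $\varphi$ is continuous and strictly increasing on $[0,\infty)$, $\varphi(0)=0$, and $\varphi(\lambda)/\lambda^\nu$ is nonincreasing for some $\nu\in(0,\frac12]$.

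This covers Hölder conditions of order at most $\nu$. It also covers all logarithmic conditions, by taking $\varphi(\lambda)=c\,(\log(e^{p/\nu}+1/\lambda))^{-p}$. The assumption implies
$$\varphi(\lambda)\le\varphi(\alpha)\max\{1,(\lambda/\alpha)^\nu\}.\tag{4.1}$$
Define $\alpha_\delta$ by $\sqrt{\alpha_\delta}\,\varphi(\alpha_\delta)=\delta$. Then $\varphi(\alpha_\delta)$ is the optimal order of the linear theory [20].

### 4.1. A priori choice of the parameter

By (4.1) and the spectral theorem, $\Theta(\alpha)\le\varphi(\alpha)$. Theorem 3.1 therefore gives the following.

**Theorem 4.2.** *Let Assumption 4.1 hold, and let the hypotheses of Theorem 3.1 hold with $\alpha=\alpha_\delta$. If $2^{-\alpha\beta k/(5C_1^2)}\le\varphi(\alpha_\delta)$, the iterates (3.1) satisfy*
$$\|x_k-\hat x\|\le(10+2C_1r)\,\varphi(\alpha_\delta).$$

### 4.2. Discrepancy principle

Now take $\alpha=0$ in (1.2). Fix $\tau\ge2$, and let $k_*$ be the first index with $\|F(x_k)-y^\delta\|\le\tau\delta$. Define $\theta_k$ and $\omega_k$ as in Theorem 2.6, with $z=\hat x$ and $\varepsilon=\delta$.

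**Theorem 4.3.** *Let $0<\nu<\frac12$ and let Assumption 2.1 hold with $\eta\le(1-2\nu)\eta_0$. Suppose that $\beta\|A\|^2\le1$, $r_0\le c_1r$ and $\delta>0$. Then $k_*$ is finite, $x_0,\dots,x_{k_*}\in\overline B_r(x_0)$, and*
$$\|x_{k_*}-\hat x\|\le2\tau C_1^2\,\inf_{k\ge0}\big(\theta_k+\sqrt{\beta(k+1)}\,\delta\big).\tag{4.2}$$
*If $x_0-\hat x\perp N(A)$, then $x_{k_*}\to\hat x$ as $\delta\to0$. Under Assumption 4.1 with the same $\nu$, $\|x_{k_*}-\hat x\|=O(\varphi(\alpha_\delta))$.*

**Proof.** The sequence $\|S^k(x_0-\hat x)\|$ is nonincreasing. Hence so is $\theta_k$, and $\theta_k\le r_0$.

Suppose that $x_0,\dots,x_n$ lie in the ball and $\|F(x_n)-y^\delta\|>\tau\delta$. By (2.5), $\sqrt{\beta(n+1)}\,\delta\le2C_1\theta_n$, which bounds $n$. By (2.4),
$$\|x_{n+1}-\hat x\|\le3C_1^2\theta_n,$$
so $x_{n+1}$ lies in the ball. Thus $k_*$ is well defined and finite. We also obtain $\|x_{k_*}-\hat x\|\le3C_1^2\omega_k$ whenever $k<k_*$ or $\sqrt{\beta(k+1)}\,\delta>r_0$.

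For any other $k$ we have $\omega_j\le2r_0$ for all $j\le k$. By (2.4), the iteration can be continued inside the ball up to the index $k$, and $\|x_k-\hat x\|\le C_1\omega_k$. Now apply Theorem 2.6 to the iteration started at $x_{k_*}$, with $z=x_{k_*}$ and $\varepsilon=\tau\delta$. It gives
$$\|x_k-x_{k_*}\|\le C_1\tau\sqrt{\beta(k+1)}\,\delta.$$
This proves (4.2).

If $x_0-\hat x\perp N(A)$, then $S^k(x_0-\hat x)\to0$. Since $\nu>0$, also $\theta_k\to0$, and the right side of (4.2) tends to zero with $\delta$.

Under Assumption 4.1, combine (4.1) with the inequality $(j+1)s(1-s)^j\le1$ on $[0,1]$. This gives $\|S^j(x_0-\hat x)\|\le\varphi(1/(\beta(j+1)))$, and hence $\theta_k\le\varphi(1/(\beta(k+1)))$. For small $\delta$, choose $k+1=\lceil1/(\beta\alpha_\delta)\rceil$ in (4.2). □

## 5. Applications

Let $X=Y=H$. Let $L\ge0$ be a self-adjoint operator on $H$ with an orthonormal basis of eigenvectors, and let $f:H\to H$ be Lipschitz with constant $\ell$. In Sections 5.1 and 5.2, $F(x)=u(T)$, where $u$ is the mild solution of
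$$u'+Lu=f(u),\qquad u(0)=x.\tag{5.1}$$

### 5.1. Global convergence and the threshold $\pi/2$

Here $A=e^{-TL}$. Replacing $L$ and $f$ by $TL$ and $Tf$, we assume in the lemma and the proofs that $T=1$. For $\zeta\in\mathbb C\setminus\{0\}$ and $w$ with values in the complexification of $H$, put
$$[w]_\zeta^2=\int_0^1|\zeta|^{-t}\|w(t)\|^2\,dt.$$

**Lemma 5.1.** *Let $0<\gamma<\pi/2$, $\beta=e^{-\pi}\cos\gamma$ and $\operatorname{Re}\zeta\ge-\beta|\zeta|^2$. If $w'+Lw=g$ in the mild sense, with $g$ continuous, then*
$$[w]_\zeta\le\frac1\gamma[g]_\zeta+\frac2{|\zeta|}\,\|\zeta w(0)+Aw(1)\|.$$

**Proof.** By eigenvector expansion and Minkowski's inequality, it suffices to treat a number $L=\lambda\ge0$. Put
$$v(t)=|\zeta|^{-t/2}w(t),\qquad\mu=\lambda+\tfrac12\log|\zeta|,\qquad c=\zeta/|\zeta|.$$
Then $\operatorname{Re}c\ge-\beta e^{2\mu}$. With norms in $L^2(0,1)$, the claim becomes
$$\|v\|\le\gamma^{-1}\|v'+\mu v\|+2|d|,\qquad d=cv(0)+e^{-\mu}v(1).$$

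The function $v_0(t)=de^{-\mu t}/(c+e^{-2\mu})$ solves $v_0'+\mu v_0=0$ and has the same value of $d$. Since $|c+e^{-2\mu}|^2\ge1-2\beta+e^{-4\mu}$, we have $|v_0|\le2|d|$. Subtracting $v_0$, we may assume that $d=0$.

Write $-c=e^{i\phi}$ with $|\phi|\le\pi$, and multiply $v$ by a unimodular constant so that $v(0)\ge0$. Then $v(1)=e^\mu e^{i\phi}v(0)$, and
$$\|v'+\mu v\|^2=\|v'\|^2+\mu^2\|v\|^2+\mu(e^{2\mu}-1)v(0)^2\ge\|v'\|^2+\mu^2\|v\|^2.$$
This settles the case $\mu\ge\pi/2$. If $\mu<\pi/2$, then $\cos\phi\le\beta e^\pi=\cos\gamma$, so $|\phi|\ge\gamma$.

If $|\phi|\ge\pi/2$, both $\operatorname{Re}v$ and $\operatorname{Im}v$ have a zero in $[0,1]$. Wirtinger's inequality then gives $\|v'\|\ge\frac\pi2\|v\|$.

If $|\phi|<\pi/2$, write $v=e^{i\phi t}(v_1+iv_2)$ with real $v_1,v_2$. Then $v_2(0)=v_2(1)=0$, so $\|v_2'\|\ge\pi\|v_2\|$. Integration by parts gives
$$\|v'\|^2=\phi^2\|v\|^2+\|v_1'-2\phi v_2\|^2+\|v_2'\|^2-4\phi^2\|v_2\|^2\ge\gamma^2\|v\|^2.\qquad\square$$

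**Theorem 5.2.** *Let $A=e^{-TL}$.*

(a) *Let $\ell T<\pi/2$. Then Assumption 2.1 holds on $H$ with*
$$\eta=\frac K{\sqrt{1+K^2}},\qquad K=\frac{\pi\ell T}{\pi-2\ell T}.$$
*For all $x_0,y^\delta\in H$ and $\alpha>0$, equation (1.3) has a unique solution, and (2.3) holds.*

(b) *Let $\ell T<\pi/2$ and $0<\beta<e^{-\pi}\cos(\ell T)$. There is a constant $C$, depending only on $\ell T$ and $\beta$, such that for all $x_0,y^\delta\in H$ and $\alpha\in(0,1]$ the iterates (1.2) satisfy*
$$\|x_k-x_\alpha^\delta\|\le C\alpha^{-2}(1-\alpha\beta)^{k/2}\,\|x_0-x_\alpha^\delta\|.\tag{5.2}$$

(c) *There is an example with $\ell T=\pi/2$ in which (1.2) diverges for every $\beta>0$ and every $0<\alpha<\beta/2$, unless $x_0=x_\alpha^\delta$.*

**Proof.** (a) Let $w$ be the difference of two solutions of (5.1). Then $w'+Lw=g$ with $\|g(t)\|\le\ell\|w(t)\|$, and $(a,b)=(w(0),w(1))$. Write $\Pi_\alpha(a,b)=(h,Ah)$ and put $w_0(t)=e^{-tL}h$.

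For $\zeta=\alpha$, Lemma 5.1 holds for every $\gamma<\pi/2$. By (2.1), its boundary term vanishes for $w-w_0$. Hence $[w-w_0]_\alpha\le\frac{2\ell}\pi[w]_\alpha$. Since $(e^{-2\lambda}/\alpha)^t\le1+e^{-2\lambda}/\alpha$, we also have $[w_0]_\alpha\le\|(h,Ah)\|_\alpha$. Therefore
$$[g]_\alpha\le\ell[w]_\alpha\le K\|\Pi_\alpha(a,b)\|_\alpha.$$
In eigenvector coordinates, the Cauchy–Schwarz inequality and the bound $e^{-2\lambda(1-t)}\alpha^t\le\alpha+e^{-2\lambda}$ give
$$d_\alpha(a,b)^2=\sum_j\frac{\big|\int_0^1e^{-\lambda_j(1-t)}g_j(t)\,dt\big|^2}{\alpha+e^{-2\lambda_j}}\le[g]_\alpha^2.$$
Thus $d_\alpha(a,b)\le K\|\Pi_\alpha(a,b)\|_\alpha$, which is Lemma 2.2(ii) with the stated $\eta$. The remaining assertions follow from Theorem 2.5 with $r$ large.

(b) Choose $\gamma\in(\ell,\pi/2)$ with $\beta=e^{-\pi}\cos\gamma$. Put $\sigma=1-\alpha\beta\ge\frac12$ and $e_k=x_k-x_\alpha^\delta$. Let $u_k$ and $u_*$ solve (5.1) with initial values $x_k$ and $x_\alpha^\delta$. Put $w_k=u_k-u_*$ for $k\ge0$ and $w_k=0$ for $k<0$. For $k\ge0$,
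$$w_k'+Lw_k=\Gamma_t(w_k),\qquad w_k(0)=e_k,\qquad e_{k+1}=\sigma e_k-\beta Aw_k(1).\tag{5.3}$$
Here $\Gamma_t(w)=f(u_*(t)+w)-f(u_*(t))$ is $\ell$-Lipschitz and vanishes at $0$. Gronwall's inequality gives $\|w_k(t)\|\le e^\ell\|w_k(s)\|$ for $s\le t$. As $\beta e^\ell<1$, it follows that
$$R_*:=\max\{\sqrt\sigma,\ \limsup_k\|e_k\|^{1/k}\}<2.$$

Fix $R\in(R_*,2)$. For two-sided sequences in $H$ with $\sum_kR^{-2k}\|v_k\|^2<\infty$, and for $0\le s\le2$, define
$$\hat v(z)=\sum_kz^{-k}v_k,\qquad\mathcal E_s(v)=\frac1{2\pi}\int_0^{2\pi}|Re^{i\omega}-\sigma|^s\,\|\hat v(Re^{i\omega})\|^2\,d\omega.$$
We claim that, with $\Gamma_t$ applied term by term,
$$\mathcal E_s(\Gamma_tv)\le\ell^2\,\mathcal E_s(v).\tag{5.4}$$
Parseval's identity gives $\mathcal E_0(v)=\sum_kR^{-2k}\|v_k\|^2$ and
$$\begin{aligned}\mathcal E_2(v)&=\sum_kR^{-2k}\|v_{k+1}-\sigma v_k\|^2\\&=\sum_kR^{-2k}\big[\sigma\|v_{k+1}-v_k\|^2+(1-\sigma)(R^2-\sigma)\|v_k\|^2\big].\end{aligned}$$
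All coefficients are nonnegative, so (5.4) holds for $s=0$ and $s=2$.

For $\xi>0$ let
$$J_\xi(v)=\min_{\tilde v}\,\{\mathcal E_0(v-\tilde v)+\xi\,\mathcal E_2(\tilde v)\}.$$
Using $\Gamma_t\tilde v$ as a competitor shows that $J_\xi(\Gamma_tv)\le\ell^2J_\xi(v)$. Pointwise minimization on the circle $|z|=R$ shows that $J_\xi(v)$ is the mean of
$$\frac{\xi|z-\sigma|^2}{1+\xi|z-\sigma|^2}\,\|\hat v(z)\|^2.$$
The minimizer is a real sequence, by symmetry under $z\mapsto\bar z$. Integration against $\xi^{-1-s/2}\,d\xi$ over $(0,\infty)$ proves (5.4) for $0<s<2$.

Now transform (5.3). On $|z|=R$ the series converge absolutely and uniformly. With $\zeta=(z-\sigma)/\beta$ and $g_k=\Gamma_t(w_k)$,
$$\hat w'+L\hat w=\hat g,\qquad\zeta\hat w(0)+A\hat w(1)=ze_0/\beta.\tag{5.5}$$
From $|\sigma+\beta\zeta|\ge\sigma\ge\frac12$ we get $\operatorname{Re}\zeta\ge-\beta|\zeta|^2$. Also $|\zeta|\ge(\sqrt\sigma-\sigma)/\beta\ge\alpha/3$.

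Let $\mathcal W^2$ be the mean of $|\zeta|\,[\hat w]_\zeta^2$ over the circle. It is finite, and
$$\mathcal W^2=\int_0^1\beta^{t-1}\mathcal E_{1-t}(w(t))\,dt.$$
Multiply the inequality of Lemma 5.1 by $|\zeta|^{1/2}$, take root mean squares over the circle, and use (5.4). This gives
$$\mathcal W\le\frac\ell\gamma\,\mathcal W+\frac4\beta\sqrt{\frac3\alpha}\,\|e_0\|.$$
Since $\ell<\gamma$, we obtain $\mathcal W^2\le C\alpha^{-1}\|e_0\|^2$.

Because $|\zeta|^{1-t}\ge\alpha/3$ and $\|w_k(1)\|\le e^\ell\|w_k(t)\|$, it follows that $\mathcal E_0(w(1))\le C\alpha^{-2}\|e_0\|^2$. The boundary relation in (5.5) then yields
$$\sum_{k\ge0}R^{-2k}\|e_k\|^2\le Q\|e_0\|^2,\qquad Q=C\alpha^{-4}>1.\tag{5.6}$$
The constant does not depend on $R$, so (5.6) also holds for $R=R_*$ by monotone convergence.

Every shift of $(e_k)$ satisfies (5.3) and has the same $R_*$. Therefore the tails $\Sigma_m=\sum_{k\ge m}R_*^{-2k}\|e_k\|^2$ satisfy $\Sigma_m\le Q(\Sigma_m-\Sigma_{m+1})$, and so they decay geometrically. Hence $\limsup_k\|e_k\|^{1/k}<R_*$, which forces $R_*=\sqrt\sigma$. Now (5.6) gives (5.2).

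(c) Take $H=\mathbb R^2\cong\mathbb C$, $L=0$ and $f(u)=\frac{\pi i}{2T}u$. Then $A=I$ and $F(x)=ix$. Each step multiplies the error by $1-\alpha\beta-i\beta$, whose modulus exceeds $1$ when $\alpha<\beta/2$. □

The example in (c) describes the spatially constant solutions of a two-component reaction–diffusion system with Neumann conditions. The threshold is a property of method (1.2) on the class (5.1). It does not limit other methods, and it may be larger for scalar equations.

**Corollary 5.3.** *In the setting of Theorem 5.2(b), take $\alpha=\delta<1$ and $k\ge6|\log\delta|/(\beta\delta)$. Then $x_k\to\hat x$ as $\delta\to0$, for every $x_0$. If $x_0-\hat x\in D(L^p)$ with $p>0$, the error is $O(|\log\delta|^{-p})$.*

**Proof.** By (2.3) and (5.2), the error is $O(\sqrt\delta+\Theta(\delta))$. Since $A$ is injective, $\Theta(\delta)\to0$. Splitting the spectrum of $L$ at $|\log\delta|/(4T)$ gives
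$$\Theta(\delta)^2\le\sqrt\delta\,r_0^2+(4T/|\log\delta|)^{2p}\|L^p(x_0-\hat x)\|^2.\qquad\square$$

### 5.2. Local convergence for every final time

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain and $H=L^2(\Omega;\mathbb R^m)$. Let $L=-\Delta$ with Dirichlet or Neumann conditions. Let $f\in C^1(\mathbb R^m;\mathbb R^m)$ act pointwise, with $|f'|\le\ell$ and $f'$ uniformly continuous.

Let $u^0$ solve (5.1) with initial value $x_0$, and put $V_0=f'(u^0)$. We now take for $A$ the linearization at $x_0$. That is, $Aa=v(T)$, where $v'+Lv=V_0v$ and $v(0)=a$.

**Theorem 5.4.** *The operator $A$ is injective. For every $T>0$ and $\eta\in(0,1)$ there is $r>0$, independent of $x_0$, such that Assumption 2.1 holds on $\overline B_r(x_0)$.*

*Consequently there is $r_1>0$, depending only on $L$, $T$ and $f$, with the following property. If $\|x_0-\hat x\|\le r_1$ and $\beta\|A\|^2\le1$, then method (1.2) with $\alpha=0$, stopped as in Section 4.2, converges to $\hat x$ as $\delta\to0$.*

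**Proof.** We use the logarithmic convexity estimate of Agmon and Nirenberg [16]: if $w'+Lw=g$ and $\|g(t)\|\le\ell\|w(t)\|$, then
$$\|w(t)\|\le K_0\|w(0)\|^{1-t/T}\|w(T)\|^{t/T},\qquad K_0=e^{\ell T+\ell^2T^2}.\tag{5.7}$$
We recall its proof. For $t>0$, and as long as $w\ne0$, the quotient $\Lambda=\langle Lw,w\rangle/\|w\|^2$ satisfies
$$\Lambda'=\frac{2\langle(L-\Lambda)w,g\rangle-2\|(L-\Lambda)w\|^2}{\|w\|^2}\le\frac{\ell^2}2,\qquad|(\log\|w\|)'+\Lambda|\le\ell.$$
Hence a nonzero solution never vanishes. Moreover, $\log\|w\|+\ell^2t^2/4$ is the sum of a convex function and an $\ell$-Lipschitz function. This proves (5.7) and the injectivity of $A$.

Let $u,\tilde u$ be solutions starting in $\overline B_r(x_0)$, and put $w=u-\tilde u$. Then $w'+Lw=Vw$, where $V=\int_0^1f'(\tilde u+sw)\,ds$. Given $\psi$, solve the adjoint problem
$$-\Psi'+L\Psi=V_0^{\top}\Psi,\qquad\Psi(T)=\psi.$$
Then $A^*\psi=\Psi(0)$, and differentiating $\langle w,\Psi\rangle$ gives
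$$\langle b-Aa,\psi\rangle=\int_0^T\langle(V-V_0)w,\Psi\rangle\,dt.$$
Apply (5.7) to $w$ and to $\Psi(T-\cdot)$. The exponents in the two estimates match:
$$\|w(t)\|\|\Psi(t)\|\le K_0^2\,(\|a\|\|A^*\psi\|)^{1-t/T}(\|b\|\|\psi\|)^{t/T}\le K_0^2\,(\|a\|\|A^*\psi\|+\|b\|\|\psi\|).$$
So Lemma 2.2(iii) holds with the constant $K_0^2\int_0^T\|V(t)-V_0(t)\|_\infty\,dt$.

Positivity of the heat semigroup and Duhamel's formula give $|u-u^0|(t)\le e^{\ell t}e^{t\Delta}|u(0)-x_0|$. Hence $\|u(t)-u^0(t)\|_\infty\le Crt^{-d/4}$, and the same bound holds for $\tilde u$. Let $\varpi\le2\ell$ be the modulus of continuity of $f'$. The constant above is at most
$$K_0^2\int_0^T\varpi(Crt^{-d/4})\,dt,$$
which tends to zero with $r$ by dominated convergence.

For the last assertion, apply Theorem 4.3 with $\nu=\frac14$, $\eta=\eta_0/2$ and $r_1=c_1r$. □

Both terms in (1.6) are needed for this problem.

**Proposition 5.5.** *Let $\Omega=(0,\pi)$ with Neumann conditions, $m=1$ and $x_0=0$, and let $f(u)=u^2$ for $|u|\le1$. Then (1.4) and (1.5), with $z=0$, both fail in every ball around $0$, whatever the constant. In particular, the usual tangential cone condition fails there.*

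**Proof.** Here $F(0)=0$ and $A=F'(0)=e^{T\Delta}$. Fix $0<\epsilon\le\min\{1,1/T\}/4$, as small as we wish. Initial values bounded by $2\epsilon$ give $|u|\le4\epsilon\le1$. Extend $u$ evenly and $2\pi$-periodically in the space variable $s$. Its complex Fourier coefficients are real and satisfy
$$c_j'+j^2c_j=\sum_ic_ic_{j-i}.$$

First take $x=\epsilon\cos ns$. Picard iteration shows that all $c_j$ are nonnegative. Hence $c_n\ge\frac\epsilon2e^{-n^2t}$, and
$$e^{4n^2T}c_{2n}(T)\ge\frac{\epsilon^2}4\int_0^Te^{2n^2t}\,dt\to\infty\qquad(n\to\infty).$$
So $F(x)-Ax=Ap$ is impossible with $p$ bounded uniformly in $n$.

Next take $x=\epsilon\cos ns-\mu$ with $0\le\mu\le\epsilon$. The final mean value is
$$c_0(T)=-\mu+\int_0^T\sum_jc_j^2\,dt.$$
It is positive for $\mu=0$. By the comparison principle it is nonpositive for $\mu=\epsilon$. Choose $\mu$ so that it vanishes.

Since $|c_n'+n^2c_n|\le16\epsilon^2$, we have $c_n\ge\epsilon/8$ on $[0,n^{-2}]$ for large $n$. Therefore
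$$\|Ax\|\ge\mu\ge\epsilon^2/(64n^2).$$
On the other hand, $u$ has period $2\pi/n$, so Poincaré's inequality gives
$$\tfrac12\tfrac d{dt}\|u-c_0\|^2\le(\ell-n^2)\|u-c_0\|^2.$$
As $c_0(T)=0$, we get $\|F(x)\|=O(e^{-n^2T})$. Thus $\|F(x)-Ax\|\le\eta\|F(x)\|$ fails for large $n$, for any fixed $\eta$. □

### 5.3. A semilinear elliptic Cauchy problem

Let $L$ and $f$ be as at the beginning of Section 5. We seek $u(0)$ from the Cauchy data at $t=T$ of a solution of
$$u''=Lu+f(u),\qquad u(0)=x,\quad u'(T)=0.$$
Thus $F(x)=u(T)$. We take $A=1/\cosh(T\sqrt L)$, which is injective.

**Proposition 5.6.** *If $\ell T^2\le1/10$, Assumption 2.1 holds on $H$ with $\eta=6\ell T^2$. In particular, if $\ell T^2\le\eta_0/12$, Theorem 4.3 with $\nu=\frac14$ applies for every initial guess.*

**Proof.** Rescale so that $T=1$. The mild solution is defined by
$$u(t)=\mathcal C(t)x-\int_0^1\mathcal G(t,s)f(u(s))\,ds.$$
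On an eigenvector of $L$ with eigenvalue $\lambda^2$, $\lambda\ge0$, these operators act by
$$\mathcal C(t)=\frac{\cosh\lambda(1-t)}{\cosh\lambda},\qquad\mathcal G(t,s)=\frac{\sinh(\lambda\min\{t,s\})}{\lambda}\,\mathcal C(\max\{t,s\}).$$
We have $0\le\mathcal G\le2e^{-\lambda|t-s|}$, so $u$ exists uniquely by the contraction principle. Let $w=u-\tilde u$ and $g=f(u)-f(\tilde u)$. For $\alpha>1$,
$$d_\alpha(a,b)\le\|b-Aa\|\le\frac{2\ell}{1-2\ell}\|a\|\le6\ell\|a\|.$$

For $\alpha=e^{-2\mu}\le1$, put $[w]=\max_te^{\mu t}\|w(t)\|$. Define $v$ in each eigenvector coordinate by
$$v(t)=-\int_0^1\mathcal G(t,s)g(s)\,ds\quad(\lambda>\mu),\qquad v(t)=\int_t^1\frac{\sinh\lambda(s-t)}\lambda\,g(s)\,ds\quad(\lambda\le\mu).$$
Both kernels are bounded in modulus by $2e^{\mu(s-t)}$, so $[v]\le2\ell[w]$. Also $v''=Lv+g$ and $v'(1)=0$ in each coordinate. Hence $w-v=\mathcal C(t)h$ with $h=a-v(0)$.

Since $\cosh$ is logarithmically convex,
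$$[w-v]\le\|(h,Ah)\|_\alpha\le\|(a,b)\|_\alpha+\sqrt2\,[v].$$
Therefore $[v]\le2\ell\|(a,b)\|_\alpha+5\ell[v]$, and
$$d_\alpha(a,b)\le\sqrt2\,[v]\le6\ell\,\|(a,b)\|_\alpha.$$
Lemma 2.2 completes the proof. □

## 6. Conclusion

The frozen steepest descent method converges under a single condition that contains both range invariance and the frozen cone condition, provided its constant is small. Matching logarithmic convexity estimates for an evolution equation and its adjoint verify this condition in a case where both classical conditions fail. For backward semilinear parabolic equations of the form (5.1), the penalized method with $A=e^{-TL}$ converges globally up to the sharp threshold $\ell T=\pi/2$.

We have not computed $\eta_0$. Our rates cover source conditions of order at most $1/2$, and strictly below $1/2$ for the discrepancy principle. We make no claim that the gravimetry operator considered in [2] satisfies Assumption 2.1.
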